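\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1:}}}
\newcommand{\exampleEnd}{\hfill$\circ$}

\title{\bf Complex-balanced networks are globally asymptotically stable\\ under collocated antithetic feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mass-action networks of any size and molecularity, regulated by any number of antithetic controllers, each of which senses the species that it actuates. We prove that a positive closed-loop equilibrium is globally asymptotically stable on its positive compatibility class whenever the network, actuation reactions included, is complex balanced there. Gains, annihilation rates and dilution rates of the controllers are otherwise arbitrary. If this network is weakly reversible and has deficiency zero, the result covers every positive equilibrium, for all rate constants. The proof rests on a dissipation inequality that pairs the controller with the Horn--Jackson entropy. Exponential stability for all parameters fails if a controller without dilution senses another species, and it can fail at deficiency one.
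\end{abstract}

\section{Introduction}
The antithetic controller of Briat, Gupta and Khammash~\cite{BGK} is meant to regulate reaction networks that are large, nonlinear and poorly known. It does so only if the loop is stable, so one would like to read global stability off the reaction diagram, without knowing any rate constant. Recently, Jongeneel~\cite{J} proved global stability for a plant with one linear node, and asked for a more principled analysis that extends to other controllers.

The plant term in the Lyapunov function of~\cite{J} is $x\ln(x)-x+1$, the entropy of Horn and Jackson~\cite{HJ}. We show that this reflects a property of the controller alone: it is dissipative, and its supply rate cancels the contribution of the actuation reaction to the entropy balance of any complex-balanced network. This leads to a deficiency zero theorem for antithetic feedback. If the network, actuation included, is weakly reversible with deficiency zero, and each controller senses the species that it actuates, then for all parameters a positive equilibrium is globally asymptotically stable on its positive compatibility class. The controllers may act through production, degradation or both, and may be diluted. We also show that neither the assumption on the sensors nor that on the deficiency can be dropped.

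\section{Antithetic feedback}
The plant has species $X_1,\dots,X_n$ and a finite set $\mathcal R$ of reactions $c\to c'$ between complexes $c,c'\in\mathbb Z_{\geq0}^n$, with rate constants $\kappa_{cc'}>0$. We write $x^c:=\prod_j x_j^{c_j}$ and identify the complex $X_i$ with the unit vector $e_i$. Each of the species $X_1,\dots,X_m$, with $1\leq m\leq n$, has its own controller:
\begin{equation}
\label{equ:loop}
\begin{aligned}
\dot x&=\sum_{c\to c'\in\mathcal R}\kappa_{cc'}x^c(c'-c)+\sum_{i=1}^m\left(k_iz_{1i}-\ell_iz_{2i}x_i\right)e_i,\\
\dot z_{1i}&=r_i-\mu_iz_{1i}z_{2i}-\delta_{1i}z_{1i},\\
\dot z_{2i}&=\theta_ix_i-\mu_iz_{1i}z_{2i}-\delta_{2i}z_{2i}.
\end{aligned}
\end{equation}
Here $r_i,\mu_i,\theta_i>0$, while $k_i,\ell_i,\delta_{1i},\delta_{2i}\geq0$ and $k_i+\ell_i>0$. The feedback is \textit{collocated}, that is, controller $i$ both senses and actuates $X_i$. The case $\ell_i=0$ is the controller of~\cite{BGK}, the case $k_i=0$ is output inhibition~\cite{BK}, and $k_i,\ell_i>0$ gives a collocated version of the rein controller~\cite{GK}. The rates $\delta_{1i},\delta_{2i}$ model dilution, which is unavoidable in growing cells~\cite{QDV}. If both vanish, the controller is \textit{ideal}, and any equilibrium satisfies $x_i^*=r_i/\theta_i$.

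The \textit{actuated network} $\mathcal N$ consists of $\mathcal R$, a reaction $0\to X_i$ for each $k_i>0$, and a reaction $X_i\to0$ for each $\ell_i>0$. Parallel reactions are allowed. The \textit{fluxes} of these three kinds of reactions are $\kappa_{cc'}x^c$, $k_iz_{1i}$ and $\ell_iz_{2i}x_i$. Let $\mathcal S$ be the span of the vectors $c'-c$ over $\mathcal N$. We fix any $x_0\in\R^n_{>0}$ and work on the \textit{positive compatibility class}
\[
\Omega:=\mathcal P\times\R^{2m}_{>0},\qquad \mathcal P:=(x_0+\mathcal S)\cap\R^n_{>0}.
\]
This set is forward invariant, as $\dot x\in\mathcal S$ and every negative term in the equation of a variable has that variable as a factor. Without conservation laws, $\Omega$ is the whole open orthant.

We view $\mathcal N$ as a directed graph on its complexes. Its connected components are the \textit{linkage classes}, and $\mathcal N$ is \textit{weakly reversible} if they are all strongly connected. The \textit{deficiency} is the number of complexes, minus the number of linkage classes, minus $\dim\mathcal S$. Fluxes are \textit{complex balanced} if, at each complex, the total incoming flux equals the total outgoing flux. We use three classical facts~\cite{HJ,H,F}.
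\begin{itemize}
\item[(F1)] A network that carries positive complex-balanced fluxes is weakly reversible.
\item[(F2)] At deficiency zero, all fluxes $J_{cc'}$ with $\sum J_{cc'}(c'-c)=0$ are complex balanced.
\item[(F3)] A weakly reversible network of deficiency zero has an equilibrium in $\mathcal P$ for any positive rate constants.
\end{itemize}

For constant rates, complex-balanced networks are well understood, \textit{e.g.}, see~\cite{S,vdS} for a control perspective and~\cite{C,OAI,LNWH} for global convergence. That theory does not apply to~\eqref{equ:loop}: the controller reactions, such as $X_i\to X_i+Z_{2i}$, are not weakly reversible. For antithetic feedback, local stability is studied in~\cite{O,B,BK}. In particular, Briat and Khammash~\cite{BK} use passivity of the linearization to prove local stability under output inhibition for all gains. Regarding global behaviour, solutions are bounded for stable positive linear plants~\cite{WOS}, and linear cascades have a Poincar\'e--Bendixson property~\cite{MWS}. Closest to our work is~\cite{J}, which proves global asymptotic stability for $n=1$, a linear plant and one ideal controller with $\ell_1=0$. We are not aware of an earlier global stability theorem, valid for all gains, for nonlinear networks with several species. The next theorem is our main result.

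\begin{theorem}[Global asymptotic stability]
\label{thm:GAS}
Let $(x^*,z^*)\in\Omega$ be an equilibrium of~\eqref{equ:loop} at which the fluxes of $\mathcal N$ are complex balanced. Then, on $\Omega$, this equilibrium is globally asymptotically stable and locally exponentially stable.
\end{theorem}

\begin{proof}
We use $f(s):=s\ln(s)-s+1$ and $g(s):=s-1-\ln(s)$. Both are nonnegative on $\R_{>0}$, vanish only at $1$, and tend to $+\infty$ as $s\to+\infty$. We first study a controller on its own and then close the loop. After that, we keep solutions away from the boundary of the orthant, so that the invariance principle applies.

\step{Dissipativity of the controller}
Fix a controller $i$ and drop its index where possible. Put $y:=x_i/x_i^*$, $u:=z_1/z_1^*$, $v:=z_2/z_2^*$ and
\[
\alpha:=\frac{\theta x_i^*}{z_2^*},\qquad \beta:=\frac{r}{z_1^*},\qquad p:=\frac{\mu z_1^*z_2^*}{r},\qquad q:=\frac{\mu z_1^*z_2^*}{\theta x_i^*}.
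\]
The equilibrium equations give $p,q\in(0,1]$, with $p=q=1$ in the ideal case, and
\begin{equation}
\label{equ:ctrl}
\dot u=\beta\big(1-puv-(1-p)u\big),\qquad \dot v=\alpha\big(y-quv-(1-q)v\big).
\end{equation}
Define two storage functions, in the sense of Willems~\cite{W}, and two dissipation rates:
\begin{align*}
S^+&:=\frac{1}{\beta p}\Big(\frac{(u-1)^2}{2}+(1-q)g(u)\Big)+\frac{g(v)}{\alpha},
& W^+&:=u\,g(uv)+u\,g\Big(\frac{y}{uv}\Big),\\
S^-&:=\frac{g(u)}{\beta}+\frac{(v-1)^2}{2\alpha},
& W^-&:=v\,f(y)+\min\{p,q\}\frac{(uv-1)^2}{u}.
\end{align*}
Each of $W^+$ and $W^-$ is nonnegative, and vanishes exactly when $y=1$ and $uv=1$. We claim that, for \textit{any} positive input $y$,
\begin{align}
\dot S^++\big(u\ln(y)-y+1\big)&\leq-W^+,\label{equ:plus}\\
\dot S^-+\big(y-1-vy\ln(y)\big)&\leq-W^-.\label{equ:minus}
\end{align}

For~\eqref{equ:plus}, let $\rho:=qu+1-q$ and $\phi:=(u-1)+(1-q)(1-1/u)=u-\rho/u$, so that $\phi$ has the sign of $u-1$. Then
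\begin{align*}
\dot S^+&=\phi\,(1-uv)-\frac{1-p}{p}\,\phi\,(u-1)+\Big(1-\frac1v\Big)(y-\rho v)\\
&\leq u-u^2v+y-\frac yv+\rho\Big(1-\frac1u\Big).
\end{align*}
Since $\rho(1-1/u)=u-1-(1-q)(u-1)^2/u\leq u-1$, we get $\dot S^+\leq 2u-1+y-u^2v-y/v$. This is~\eqref{equ:plus}, because $W^+=u^2v+y/v-2u-u\ln(y)$.

For~\eqref{equ:minus}, write $\dot u/\beta=1-uv+(1-p)u(v-1)$ and $\dot v/\alpha=(y-1)+(1-uv)+(1-q)v(u-1)$. This gives
\[
\dot S^-=(v-1)(y-1)-\frac{(uv-1)^2}{u}+\big(1-p+(1-q)v\big)(u-1)(v-1).
\]
The last term is at most $(1-\min\{p,q\})(uv-1)^2/u$. This is clear if $(u-1)(v-1)\leq0$. Otherwise, it follows from $1-p+(1-q)v\leq(1-\min\{p,q\})(1+v)$ and the identity
\[
(uv-1)^2-u(1+v)(u-1)(v-1)=u(v-1)^2+(u-1)^2.
\]
As $(v-1)(y-1)+(y-1-vy\ln(y))=-vf(y)$, we obtain~\eqref{equ:minus}.

\step{Lyapunov stability}
Let $H(x):=\sum_jx_j^*f(x_j/x_j^*)$ be the Horn--Jackson entropy. Its gradient $\xi$ has components $\xi_j=\ln(x_j/x_j^*)$. Denote the equilibrium fluxes by $J_{cc'}$, and those of the actuation reactions also by $J_i^+:=k_iz_{1i}^*$ and $J_i^-:=\ell_iz_{2i}^*x_i^*$. The flux of $c\to c'$ at a general state is $w_{cc'}J_{cc'}e^{\xi\cdot c}$, where $w_{cc'}$ equals $1$ on $\mathcal R$, $u_i$ for the actuation $0\to X_i$, and $v_i$ for the actuation $X_i\to0$. Complex balance gives $\sum_{\mathcal N}J_{cc'}(e^{\xi\cdot c}-e^{\xi\cdot c'})=0$. Adding this sum to $\dot H=\xi\cdot\dot x$, we find
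\begin{align*}
\dot H&=\sum_{\mathcal N}J_{cc'}\Big(w_{cc'}e^{\xi\cdot c}\,\xi\cdot(c'-c)+e^{\xi\cdot c}-e^{\xi\cdot c'}\Big)\\
&=-\sum_{\mathcal R}\kappa_{cc'}x^c\,g\big(e^{\xi\cdot(c'-c)}\big)+\sum_iJ_i^+\big(u_i\ln(y_i)-y_i+1\big)+\sum_iJ_i^-\big(y_i-1-v_iy_i\ln(y_i)\big).
\end{align*}
The sign-indefinite terms are exactly those in~\eqref{equ:plus} and~\eqref{equ:minus}. Hence
\begin{equation}
\label{equ:V}
V:=H+\sum_{i=1}^m\big(J_i^+S_i^++J_i^-S_i^-\big)
\end{equation}
satisfies
\begin{equation}
\label{equ:Vdot}
\dot V\leq-W,\qquad W:=\sum_{\mathcal R}\kappa_{cc'}x^c\,g\big(e^{\xi\cdot(c'-c)}\big)+\sum_i\big(J_i^+W_i^++J_i^-W_i^-\big)\geq0.
\end{equation}
As $J_i^++J_i^->0$, the function $V$ is positive definite with respect to $(x^*,z^*)$, which proves Lyapunov stability. Also, $V\to+\infty$ when any coordinate does, so every solution in $\Omega$ is bounded.

\step{Compactness}
Sublevel sets of $V$ may reach the boundary of the orthant. We show that \textit{if $\mathcal N$ is weakly reversible, then every bounded solution in $\Omega$ stays in a compact subset of $\Omega$}. By (F1), this applies here.

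Say that a function of time \textit{persists} if its infimum over $t\geq0$ is positive. A positive function $w$ with $\dot w\geq a-bw$, for constants $a,b>0$, persists. Therefore each $z_{1i}$ persists. Since $x$ is bounded, a monomial $x^c$ persists if and only if all species in $c$ do.

Suppose that $x^c$ persists and that $c\to c'$ is a reaction of $\mathcal N$ with $c'\neq0$. Its flux persists, since it does not involve any $z_{2i}$. Every species $X_j$ that occurs in $c'$ but not in $c$ then satisfies $\dot x_j\geq a-bx_j$ for some $a,b>0$. Thus $x^{c'}$ persists. Starting from $x^0=1$ and following a simple path from $0$ to $X_i$, we see that $x_i$ persists for $i\leq m$, and hence so does $z_{2i}$. It follows that $x$ obeys the mass-action equations of $\mathcal N$ with time-varying rate coefficients in some interval $[\underline\kappa,\overline\kappa]\subset\R_{>0}$.

The remainder of this step is the barrier argument of OpenAI~\cite{OAI}, as presented in~\cite[\S3.1]{LNWH}. We repeat it because it is stated there for constant rates. It relies on the following result of~\cite{OAI}, in the form of~\cite[Prop.~3.5]{LNWH}, which involves no dynamics. Write $\varepsilon^\pi:=(\varepsilon^{\pi_1},\dots,\varepsilon^{\pi_n})$.
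\begin{quote}
\textit{For every function $E:\R^n\to\R_{>0}$ there are $a_1,\dots,a_N\in\R^n$, real functions $b_1,\dots,b_N$ and $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, $\|\pi\|_\infty\leq1$ and the index $j$ minimizes $a_j\cdot\varepsilon^\pi+b_j(\varepsilon)$, then $\|\pi-a_j\|_\infty<E(a_j)$.}
\end{quote}
Let $\Delta$ consist of the unit vectors and all differences of complexes. Choose $E\leq1/2$ so small that $\|\pi-a\|_\infty<E(a)$ implies $|(\pi-a)\cdot d|\leq|a\cdot d|/2$ for all $d\in\Delta$ with $a\cdot d\neq0$. Let $\eta\in(0,1]$ be a lower bound for the finitely many nonzero numbers $|a_j\cdot d|/2$, $d\in\Delta$. Write $x(t)=\varepsilon^{\pi(t)}$, where $\varepsilon<\min\{\varepsilon_0,1\}$ is so small that $\|\pi(0)\|_\infty<\eta$ and $|\mathcal N|\overline\kappa\varepsilon^\eta\leq\underline\kappa$. Put $\Phi(x):=\min_j\,(a_j\cdot x+b_j(\varepsilon))$.

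Suppose that $\|\pi(t)\|_\infty\leq1$ and that $j$ is minimizing at $x(t)$. For any two complexes, $a_j\cdot c<a_j\cdot c'$ then implies $\pi(t)\cdot(c'-c)\geq\eta$, that is, $x^{c'}\leq\varepsilon^\eta x^c$. We have
\[
a_j\cdot\dot x=\int_{\R}\big(F_\uparrow(\tau)-F_\downarrow(\tau)\big)\,\mathrm d\tau,
\]
where $F_\uparrow(\tau)$ is the total flux of the reactions $c\to c'$ with $a_j\cdot c\leq\tau<a_j\cdot c'$, and $F_\downarrow(\tau)$ is that of the reactions with $a_j\cdot c'\leq\tau<a_j\cdot c$. If there is a reaction of the second kind, weak reversibility provides one of the first kind, with source $c_0$, say. Then $F_\downarrow(\tau)\leq|\mathcal N|\overline\kappa\varepsilon^\eta x^{c_0}\leq F_\uparrow(\tau)$. So $a_j\cdot\dot x\geq0$ for every minimizing $j$, and $\Phi(x(t))$ is nondecreasing as long as $\|\pi(t)\|_\infty\leq1$.

An index $j_0$ that is minimizing at $x(0)$ has $a_{j_0}=0$, since a nonzero component would force $\|\pi(0)\|_\infty\geq\eta$. Thus $\Phi\leq b_{j_0}(\varepsilon)=\Phi(x(0))$ everywhere. As long as $\|\pi(t)\|_\infty\leq1$, the index $j_0$ therefore remains minimizing, and so $\|\pi(t)\|_\infty<E(0)\leq1/2$. By continuity, this bound holds for all $t\geq0$, which proves the claim.

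\step{LaSalle's invariance principle}
Every solution in $\Omega$ now has a nonempty, compact and invariant $\omega$-limit set in $\Omega$. On this set $V$ is constant, so $W=0$ by~\eqref{equ:Vdot}. This means that $\xi\cdot(c'-c)=0$ on $\mathcal R$, and that $\xi_i=0$ and $u_iv_i=1$ for $i\leq m$. In particular, $\xi$ is orthogonal to $\mathcal S$. As $x-x^*\in\mathcal S$, we get $\sum_j(x_j-x_j^*)\ln(x_j/x_j^*)=0$, and so $x=x^*$. By invariance,
\[
0=\dot x_i=J_i^+(u_i-1)-J_i^-(v_i-1)=(u_i-1)\big(J_i^++J_i^-/u_i\big),\qquad i\leq m.
\]
Hence $u_i=v_i=1$, and the solution converges to $(x^*,z^*)$.

\step{Exponential stability}
Consider the linearization on $\mathcal S\times\R^{2m}$, with variables $(\hat x,\hat u,\hat v)$, and let $\hat\xi_j:=\hat x_j/x_j^*$. The quadratic part of $V$ at the equilibrium is positive definite. By~\eqref{equ:Vdot}, its derivative along the linearization is at most minus the quadratic part of $W$. The latter is nonnegative, and vanishes only if $\hat\xi$ is orthogonal to $\mathcal S$ and $\hat u_i+\hat v_i=0$ for all $i$. Then $\hat\xi\cdot\hat x=0$, so $\hat x=0$, and remaining there requires $(J_i^++J_i^-)\hat u_i=0$. By the invariance principle, the linearization is asymptotically stable.
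\end{proof}

For the system in~\cite{J}, the function~\eqref{equ:V} is $x^*$ times the Lyapunov function found there. The difference is that~\eqref{equ:plus} and~\eqref{equ:minus} use no dissipation from the plant, which is why the plant may be nonlinear and of any size.

At deficiency zero, complex balance is automatic, and only the existence of an equilibrium remains to be settled. Let $\mathcal N$ be weakly reversible, let $L$ be the linkage class of $0$, and put $D:=\{0,e_1,\dots,e_m\}\subseteq L$. For $\psi\in\R^L$ and $c\in L$, define
\[
B_c(\psi):=\sum_{c'\to c\in\mathcal R}\kappa_{c'c}\psi_{c'}-\sum_{c\to c'\in\mathcal R}\kappa_{cc'}\psi_c,
\]
and consider the linear equations
\begin{equation}
\label{equ:lin}
\psi_0=1,\qquad \psi_{e_i}=r_i/\theta_i\quad(i\leq m),\qquad B_c(\psi)=0\quad(c\in L\setminus D).
\end{equation}
Actuation reactions have both ends in $D$, so every $c\in L\setminus D$ has a path in $\mathcal R$ to $D$ and a path in $\mathcal R$ from $D$. The first property makes the compartmental matrix in~\eqref{equ:lin} Hurwitz, so the solution $\psi$ is unique and nonnegative. The second makes it positive. We set $\sigma_i:=-B_{e_i}(\psi)$. This is the net supply of $X_i$ that the set-points require.

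\begin{theorem}[Deficiency zero]
\label{thm:DZ}
Let $\mathcal N$ be weakly reversible with deficiency zero. For all rate constants and controller parameters, \eqref{equ:loop} has at most one equilibrium in $\Omega$. If it exists, it is globally asymptotically stable and locally exponentially stable on $\Omega$. Moreover:
\begin{itemize}
\item[(i)] If all $\delta_{1i}$ and $\delta_{2i}$ are positive, the equilibrium exists.
\item[(ii)] If all controllers are ideal, the equilibrium exists if and only if
\begin{equation}
\label{equ:sign}
\sigma_i>0\ \text{ whenever }\ell_i=0,\qquad \sigma_i<0\ \text{ whenever }k_i=0.
\end{equation}
In that case $x_i(t)\to r_i/\theta_i$ for all $i\leq m$. Otherwise, no solution in $\Omega$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
By (F2), Theorem~\ref{thm:GAS} applies to every equilibrium in $\Omega$, which also gives uniqueness.

For existence, it suffices to find a positive $\psi\in\R^L$ and a positive $z$ such that each $(z_{1i},z_{2i})$ is a steady state of its controller for the input $x_i=\psi_{e_i}$, and
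\begin{equation}
\label{equ:bal}
\psi_0=1,\qquad B_{e_i}(\psi)+k_iz_{1i}-\ell_iz_{2i}\psi_{e_i}=0\quad(i\leq m),\qquad B_c(\psi)=0\quad(c\in L\setminus D).
\end{equation}
Indeed, freeze $z$. By (F3), the plant has an equilibrium $x\in\mathcal P$, and by (F2), $(x^c)_{c\in L}$ solves~\eqref{equ:bal}. These equations are linear in $(\psi_c)_{c\neq0}$. Their matrix $A(z)$ is compartmental and Hurwitz, as every complex in $L$ has a path to $0$ in $\mathcal N$. Hence $x_i=\psi_{e_i}$, and $(x,z)$ is an equilibrium of~\eqref{equ:loop}.

\step{Diluted controllers}
For a constant input $s\geq0$, the steady-state equations of a controller read
\[
z_1=\frac{r}{\mu z_2+\delta_1},\qquad \theta s=\frac{\mu rz_2}{\mu z_2+\delta_1}+\delta_2z_2.
\]
They have a unique nonnegative solution, which is continuous in $s$. It satisfies $0<z_1(s)\leq r/\delta_1$, $z_2(s)>0$ for $s>0$, and $z_2(s)\to+\infty$ as $s\to+\infty$. Therefore $k_iz_{1i}(s)-\ell_iz_{2i}(s)s\leq C-\ell_is$ for some constant $C$.

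Substitute these steady states, with $s=\psi_{e_i}$, and $\psi_0=1$ into~\eqref{equ:bal}. We obtain a continuous system $G(\psi)=0$ for $(\psi_c)_{c\neq0}$. For $\psi\geq0$ we have $G(\psi)\leq A\psi+b$, where $A:=A(1,\dots,1)$ and $b$ is a positive vector. Let $\overline\psi:=-A^{-1}b>0$. On the box $[0,\overline\psi]$, we have $G_c\geq0$ where $\psi_c=0$ and, as $A$ is Metzler, $G_c\leq0$ where $\psi_c=\overline\psi_c$. The Poincar\'e--Miranda theorem yields a zero $\psi$ of $G$ in this box.

This zero is positive. Otherwise, follow a simple path from $0$ to a complex where $\psi$ vanishes, and let $c$ be the first such complex on the path. It has positive incoming flux and no outgoing flux, which contradicts $G_c(\psi)=0$. This proves (i).

\step{Ideal controllers}
On the curve $\mu_iz_{1i}z_{2i}=r_i$, the expression $k_iz_{1i}-\ell_iz_{2i}r_i/\theta_i$ ranges over $\R_{>0}$ if $\ell_i=0$, over $\R_{<0}$ if $k_i=0$, and over $\R$ otherwise. Under~\eqref{equ:sign} we can make it equal to $\sigma_i$. The solution of~\eqref{equ:lin} then solves~\eqref{equ:bal}, so an equilibrium exists.

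Conversely, take any bounded solution in $\Omega$, for instance an equilibrium. By the compactness step above, it stays in a compact subset of $\Omega$. Choose $T_j\to+\infty$ such that the averages over $[0,T_j]$ of all monomials in~\eqref{equ:loop} converge, and denote the limits by $\langle\cdot\rangle$. Averaging $\dot z_{1i}-\dot z_{2i}$ gives $\langle x_i\rangle=r_i/\theta_i$. Averaging $\dot x$ and using (F2) shows that the averaged fluxes are complex balanced. Thus $\psi_c=\langle x^c\rangle$ solves~\eqref{equ:lin}, and $\sigma_i=k_i\langle z_{1i}\rangle-\ell_i\langle z_{2i}x_i\rangle$. Both averages are positive, so~\eqref{equ:sign} holds.
\end{proof}

\begin{remark}[Examples]
Consider the kinetic proofreading network~\cite{S} with a degrading ligand $X_1$:
\[
X_1+X_2\to C_0\to C_1\to\cdots\to C_N,\qquad C_j\to X_1+X_2\quad(0\leq j\leq N),\qquad X_1\to0.
\]
With the actuation $0\to X_1$, it is weakly reversible, with $N+4$ complexes, two linkage classes and $\dim\mathcal S=N+2$. Also $\sigma_1>0$. So the controller of~\cite{BGK} drives $x_1$ to any set-point, from any positive state, for all $N$ and all parameters. The same holds for $x_1$ and $x_2$ jointly if we add $X_2\to0$ and a second such controller.

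Next, take a linear plant $\dot x=Ax+d$, with $A$ Metzler and Hurwitz and $d\geq0$, in which every species can be reached from one with $d_j>0$ or $k_j>0$. Choose $w>0$ with $w^{\top}A<0$ and use the coordinates $w_jx_j$. The loop retains the form~\eqref{equ:loop}, and $\mathcal N$ is strongly connected on the complexes $0,X_1,\dots,X_n$, so Theorem~\ref{thm:DZ} applies. For $A=-\gamma$ and $\ell_1=0$, condition~\eqref{equ:sign} reads $\theta d<r\gamma$, and we recover the result of~\cite{J}.\exampleEnd
\end{remark}

We now turn to the assumptions. A root-locus argument shows that an ideal controller must be collocated if exponential stability is to hold for all of its parameters, whatever the network.

\begin{theorem}[Necessity of collocation]
\label{thm:nec}
Let controller $1$ be ideal and let it sense $X_j$ for some $j\neq1$, that is, replace $\theta_1x_1$ by $\theta_1x_j$ in~\eqref{equ:loop}. Suppose that there is an equilibrium $(x^*,z^*)\in\Omega$. Then the parameters of controller $1$ can be changed, keeping $\mathcal N$ and the set-point, so that the loop has an equilibrium with plant state $x^*$ that is not exponentially stable on $\Omega$.
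\end{theorem}

\begin{proof}
Let $J^\pm$ be the equilibrium actuation fluxes of controller $1$, and put $J:=J^++J^-$. Given $\alpha,\beta>0$, choose $\mu_1=1$, $r_1=\alpha\beta$, $\theta_1=r_1/x_j^*$, $k_1=J^+/\alpha$ and $\ell_1=J^-/(\beta x_1^*)$. Replacing $(z_{11}^*,z_{21}^*)$ by $(\alpha,\beta)$ gives an equilibrium with the same fluxes.

Linearize the rest of the loop on its class. Let $P$ be its characteristic polynomial, and let $Q/P$ be its transfer function from an inflow of $X_1$ to $x_j/x_j^*$. Neither depends on $(\alpha,\beta)$, and $\deg Q\leq\deg P-2$ because $j\neq1$. Linearizing~\eqref{equ:ctrl} and closing the loop with the inflow $J^+\hat u-J^-\hat v$ gives the characteristic polynomial
\begin{equation}
\label{equ:char}
s(s+\alpha+\beta)P(s)+\alpha(J\beta+J^-s)Q(s).
\end{equation}
If $Q\equiv0$, then $0$ is a root. Otherwise, let $d:=\deg P+1-\deg Q\geq3$. As $\alpha\to+\infty$, there are $d$ roots of $sP+\alpha JQ$ that, after division by $\alpha^{1/d}$, converge to the $d$-th roots of a nonzero number. One of these has positive real part. Fix $\alpha$ so that $sP+\alpha JQ$ has a root in the open right half-plane. After division by $\beta$, \eqref{equ:char} converges locally uniformly to this polynomial as $\beta\to+\infty$. By Hurwitz's theorem, the equilibrium is unstable for large $\beta$.
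\end{proof}

\begin{remark}[Without collocation, local stability need not be global]
\label{rem:hopf}
Take the deficiency zero network $0\to X_1\to X_2\to0$, with one ideal controller that produces $X_1$ and senses $X_2$. Up to scaling, this is the four-dimensional model of~\cite{BGK,MWS}. Let the two plant rate constants have product $1$ and sum $a>2$. As $\beta\to+\infty$, the critical manifold $uv=1$ is normally attracting, and the reduced dynamics are
\[
\dddot v+a\ddot v+\dot v=\alpha(1/v-1).
\]
The equilibrium $v=1$ is exponentially stable for $\alpha<a$ and undergoes a Hopf bifurcation at $\alpha=a$. Substituting $v=1+\epsilon\cos(\omega t)+\epsilon^2\big(v_0+\mathrm{Re}(v_2e^{2\mathrm i\omega t})\big)+O(\epsilon^3)$ gives $v_0=1/2$ and $v_2=-a/(6a+12\mathrm i)$. The first harmonic then gives $\mathrm i\omega(1-\omega^2)-a\omega^2+\alpha\big(1-\epsilon^2(1/4+v_2)\big)=O(\epsilon^3)$, and hence
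\[
\alpha=a\Big(1-\frac{a^2-4}{4(a^2+4)}\,\epsilon^2\Big)+O(\epsilon^3).
\]
The bifurcation is thus nondegenerate and subcritical. For $\alpha$ slightly below $a$, a hyperbolic periodic orbit coexists with the exponentially stable equilibrium~\cite{K}. Both persist for large finite $\beta$, by Fenichel's theorem~\cite{Fe}.\exampleEnd
\end{remark}

\begin{remark}[Deficiency one]
\label{rem:one}
The reversible network $0\rightleftarrows X_1$, $0\rightleftarrows X_2$, $0\rightleftarrows X_1+X_2$ has deficiency one. Let $0\to X_1$ be the actuation of a collocated ideal controller with $r=\mu=\theta=1$, and take
\[
\dot x_1=1-x_1-20x_1x_2+20z_1,\qquad \dot x_2=21-x_2-20x_1x_2.
\]
At the equilibrium $(1,1,1,1)$, the characteristic polynomial is $s^4+44s^3+125s^2+102s+420$. Since $44\cdot125\cdot102<102^2+44^2\cdot420$, the Routh--Hurwitz criterion shows that this equilibrium is unstable.\exampleEnd
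\end{remark}

\section{Discussion and conclusion}
Inequalities~\eqref{equ:plus} and~\eqref{equ:minus} say that a collocated antithetic controller can take the place of an inflow or outflow reaction in the entropy argument of Horn and Jackson. Since storage functions add, controllers on different species need no joint tuning and no separation of time scales. The main restriction is complex balance. It is typically lost when all species of a binding network are diluted, and Remark~\ref{rem:one} shows that stability can then depend on the parameters. Finding global gain conditions for such networks, and for nonlinear networks without collocation, is a natural next step. By Remark~\ref{rem:hopf}, in the latter case local stability alone will not suffice.

\begin{thebibliography}{99}
\bibitem{BGK} C.~Briat, A.~Gupta, and M.~Khammash, ``Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks,'' \textit{Cell Systems}, vol.~2, no.~1, pp.~15--26, 2016.
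\bibitem{J} W.~Jongeneel, ``First-order plants are globally asymptotically stable under antithetic feedback,'' arXiv:2610.06608, 2026.
\bibitem{HJ} F.~Horn and R.~Jackson, ``General mass action kinetics,'' \textit{Arch. Ration. Mech. Anal.}, vol.~47, pp.~81--116, 1972.
\bibitem{BK} C.~Briat and M.~Khammash, ``Structural stability properties of antithetic integral (rein) control with output inhibition,'' arXiv:2201.13375, 2022.
\bibitem{GK} A.~Gupta and M.~Khammash, ``An antithetic integral rein controller for bio-molecular networks,'' in \textit{Proc. IEEE CDC}, 2019.
\bibitem{QDV} Y.~Qian and D.~Del Vecchio, ``Realizing `integral control' in living cells: how to overcome leaky integration due to dilution?'' \textit{J. R. Soc. Interface}, vol.~15, 2018.
\bibitem{H} F.~Horn, ``Necessary and sufficient conditions for complex balancing in chemical kinetics,'' \textit{Arch. Ration. Mech. Anal.}, vol.~49, pp.~172--186, 1972.
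\bibitem{F} M.~Feinberg, \textit{Foundations of Chemical Reaction Network Theory}. Cham: Springer, 2019.
\bibitem{S} E.~D. Sontag, ``Structure and stability of certain chemical networks and applications to the kinetic proofreading model of T-cell receptor signal transduction,'' \textit{IEEE Trans. Autom. Control}, vol.~46, no.~7, pp.~1028--1047, 2001.
\bibitem{vdS} A.~J. van der Schaft, S.~Rao, and B.~Jayawardhana, ``A network dynamics approach to chemical reaction networks,'' \textit{Int. J. Control}, vol.~89, no.~4, pp.~731--745, 2016.
\bibitem{C} G.~Craciun, ``Toric differential inclusions and a proof of the global attractor conjecture,'' arXiv:1501.02860, 2015.
\bibitem{OAI} OpenAI, ``Boundedness and persistence of weakly reversible mass-action systems,'' preprint, \texttt{github.com/openai/math}, Sep. 2026.
\bibitem{LNWH} H.~Lv, C.~Ni, M.~Wang, and S.~He, ``Global convergence of detailed balanced mass action systems,'' arXiv:2610.30808, 2026.
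\bibitem{O} N.~Olsman, A.-A. Baetica, F.~Xiao, Y.~P. Leong, R.~M. Murray, and J.~C. Doyle, ``Hard limits and performance tradeoffs in a class of antithetic integral feedback networks,'' \textit{Cell Systems}, vol.~9, no.~1, pp.~49--63, 2019.
\bibitem{B} C.~Briat, ``A biology-inspired approach to the positive integral control of positive systems: the antithetic, exponential, and logistic integral controllers,'' arXiv:1912.10468, 2019.
\bibitem{WOS} M.~K. Wafi, A.~C.~B. de Oliveira, and E.~D. Sontag, ``Boundedness of solutions in feedback systems with antithetic controllers,'' arXiv:2604.27290, 2026.
\bibitem{MWS} M.~Margaliot, C.~Wu, and E.~D. Sontag, ``Compact attractors of an antithetic integral feedback system have a simple structure,'' in \textit{Proc. IEEE CDC}, 2025, pp.~2880--2885.
\bibitem{W} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \textit{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.
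\bibitem{K} Y.~A. Kuznetsov, \textit{Elements of Applied Bifurcation Theory}, 3rd ed. New York: Springer, 2004.
\bibitem{Fe} N.~Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' \textit{J. Differential Equations}, vol.~31, pp.~53--98, 1979.
\end{thebibliography}

\end{document}
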